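# CIRCULAR 1's AT A ROUND TABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartholdi, Orlin, and Ratliff showed that a covering integer program with nonnegative integer data, whose 0-1 matrix has properly compatible circular 1's in columns, can be solved in polynomial time by a logarithmic number of minimum cost flow problems. We give a simpler proof. Their search over the size of the workforce is justified by seating two workforces at a round table and taking every other worker. This replaces the continuous relaxation, total unimodularity, and parametric linear programming. The proof applies to any 0-1 matrix with circular 1's in rows.

## 1. The Staffing Problem and Its Proofs

The cyclic staffing problem is

$$\min\ cx \quad\text{s.t.}\quad Ax\ge b,\qquad x\ge 0\ \text{ integer}, \tag{1.1}$$

where $A$ is an $m\times n$ matrix of 0's and 1's, and $b,c$ are nonnegative integer vectors. Rows are periods, columns are shifts, and $x_j$ workers are hired for shift $j$. We call a feasible $x$ a *schedule* and $\sum_j x_j$ its *size*. Put $B=\sum_i b_i$ and $C=\sum_j c_j$.

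Zero columns may be discarded, and a schedule exists unless a zero row has a positive requirement. We therefore assume that there is no zero column and that a schedule exists.

Bartholdi, Orlin, and Ratliff [3, Sections 6 and 7; see also 4] proved that (1.1) is solved by $O(\log B)$ minimum cost flow problems when $A$ has properly compatible circular 1's in columns. Their plan is to compute

$$f(k)=\text{the least cost of a schedule of size }k\qquad(\infty\text{ if there is none})$$

by a flow algorithm, and to search over $k$. We keep this plan and their use of cumulative sums. The crux is to show that $f$ is convex, so that the search can skip almost every size.

The earlier proofs known to us all pass through fractional schedules. In [3], a unimodular change of variables exposes a totally unimodular matrix, the integer restrictions are dropped, and a theorem of parametric linear programming is applied. The shortest version we know proves by the same transformation that each slice of the relaxation with integer size is an integral polytope ([5, Lemma 3.1], following [7]), and then uses convexity of the relaxation. The textbook method that solves the relaxation and tries the two neighboring integer sizes [13] rests on the same two facts. Faster algorithms are studied in [9].

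Here convexity comes from one count on the original integer variables (Lemma 4.1). The flow algorithm is used only to evaluate $f$, and plays no part in justifying the search. The proof occupies Sections 2 to 6. Section 7 is optional: it evaluates $f$ by shortest paths and minimum cuts, so that polynomial solvability needs no integrality theorem for the slices, even inside a subroutine.

Taking every other element is an old device. It is the sorting operation of Sturmfels [14]. Lam and Postnikov [11, Theorem 3.1] show that it preserves integer bounds on interval sums for two vectors of the *same* size. Gijswijt [8] proves closely related decomposition results for circular 1's matrices, within a theory of nearly totally unimodular matrices. Our contribution is to apply the operation to sizes $k-1$ and $k+1$, where it replaces the polyhedral part of the proof.

## 2. From Columns to Rows

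A row or column has *circular 1's* if its 1's are consecutive when its two ends are joined. Suppose column $j$ has its 1's in periods $s_j,\dots,e_j$ modulo $m$, where $1\le s_j\le m$ and $s_j\le e_j<s_j+m$. (For a column of all 1's, the start is part of the data.) The *occurrences* of shift $j$ are the intervals $[s_j+tm,\ e_j+tm]$ for integer $t$.

The columns are *properly compatible* if an occurrence that starts later than another never ends earlier. This is the condition of [3], after Tucker [15], with time unrolled. The next fact is observed without proof in [3].

**Lemma 2.1:** If properly compatible columns are ordered lexicographically by $(s_j,e_j)$, then every row has circular 1's.

**Proof:** List all occurrences in this order, one cycle after another. The starts are nondecreasing, and hence so are the ends. The occurrences that start by time $i$ form an initial part of the list, and those that end at or after $i$ form a final part. So the occurrences containing $i$ are consecutive in a list that runs cyclically through the columns. Q.E.D.

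From now on we assume only that $A$ has circular 1's in rows.

## 3. One Size, One Network

We use the same subroutine as [3].

**Flow Subroutine** ([6]; see [2, Chapters 9 and 10]): Let each arc $e=(p,q)$ of a directed graph carry an integer $d_e$, and let the integers $w_v$ be the net inflows at the nodes under some nonnegative flow. Then

$$\min\ wy\quad\text{s.t.}\quad y_q-y_p\ge d_e\ \text{ for every arc } e=(p,q),\qquad y\text{ integer} \tag{3.1}$$

is solved, or found infeasible, by one minimum cost flow computation, in time polynomial in the binary length of the data.

The flow problem has demands $w$, costs $-d$, and no capacities. A negative cycle signals that (3.1) is infeasible. Otherwise $y$ is read from the final node potentials.

**Lemma 3.1:** For any integer $k\ge0$, one call on a graph with $n$ nodes and $m+n$ arcs finds $f(k)$ and, if it is finite, a schedule attaining it.

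**Proof:** The integer vectors of size $k$ are exactly those of the form $x_j=y_j-y_{j-1}$, where $y_0,\dots,y_{n-1}$ are integers and $y_{j+n}=y_j+k$. Each constraint of (1.1), including $x_j\ge0$, is a lower bound on a circular sum

$$x_{p+1}+\dots+x_q=y_q-y_p,\qquad 0\le p<n,\quad p\le q\le p+n,$$

where subscripts of $x$ are read modulo $n$. Replacing $y_q$ by $y_{q-n}+k$ when $q\ge n$ gives a constraint of (3.1), possibly on a loop. With $c_0=c_n$, the cost is

$$cx=c_nk+\sum_{j=0}^{n-1}(c_j-c_{j+1})\,y_j .$$

The coefficients $w_j=c_j-c_{j+1}$ are the net inflows when the arc for $x_j\ge0$ carries flow $c_j$, for each $j$. So the subroutine applies. Q.E.D.

## 4. Every Other Worker

**Lemma 4.1:** $2f(k)\le f(k-1)+f(k+1)$ for every integer $k\ge1$.

**Proof:** We may assume that the right side is finite. Take cheapest schedules of sizes $k-1$ and $k+1$, and seat all $2k$ workers at a round table in the order of their shifts. The number of seats is even, so we can color them alternately red and blue.

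The workers on duty in period $i$ occupy consecutive seats, and there are at least $2b_i$ of them. Hence at least $b_i$ are red and at least $b_i$ are blue. Each color is therefore a schedule of size $k$, and together the two cost $f(k-1)+f(k+1)$. Q.E.D.

**Example 4.1:** Let the rows be the five sets of three cyclically consecutive shifts out of five, with every $b_i=1$. The schedules $\{1,3\}$ and $\{2,3,4,5\}$ sit down as $1,2,3,3,4,5$. They get up as $\{1,3,4\}$ and $\{2,3,5\}$.

Let $k^*$ be the least size of an optimal schedule. Call $k$ *ample* if $f(k)$ is finite and $f(k)\le f(k+1)$.

**Lemma 4.2:** $k^*\le B$, and $k$ is ample if and only if $k\ge k^*$.

**Proof:** In an optimal schedule, mark $b_i$ of the workers on duty in each period $i$, and dismiss everyone unmarked. What remains is an optimal schedule of size at most $B$.

Hiring a worker preserves feasibility. So if $k$ is ample, then $f(k+1)$ is finite, and Lemma 4.1 shows that $k+1$ is ample. Since $k^*$ is ample, so is every larger size. An ample $k<k^*$ would give $f(k)\le f(k+1)\le\dots\le f(k^*)$, contrary to the choice of $k^*$. Q.E.D.

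## 5. The Procedure

**Step 0:** If $A$ is given with properly compatible columns, order them as in Lemma 2.1. Record where the 1's of each row begin and end.

**Step 1:** Find the least ample $k$ in $\{0,\dots,B\}$ by bisection. To test a size $k$, compute $f(k)$ and $f(k+1)$ by Lemma 3.1.

**Step 2:** Return a cheapest schedule of the size found, again by Lemma 3.1.

## 6. Counting the Work

By Lemma 4.2, Step 1 finds $k^*$, so Step 2 returns an optimal schedule.

Step 0 takes $O(mn)$ operations, using bucket sorting. Step 1 makes at most $\lceil\log_2(B+1)\rceil$ tests with two calls each, and Step 2 makes one more call. Every call has $|d_e|\le B+1$ and $|w_v|\le C$. This proves the result of [3].

**Theorem 6.1:** Let $b$ and $c$ be nonnegative integer vectors. Let the $m\times n$ 0-1 matrix $A$ have properly compatible circular 1's in columns, or circular 1's in rows. Then (1.1) is solved, or found infeasible, with at most

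$$2\lceil\log_2(B+1)\rceil+1$$

minimum cost flow computations, each on at most $n$ nodes and $m+n$ arcs. The total work is $O(mn+P\log(B+2))$, where $P$, the time for one computation, is polynomial in $m$, $n$, $\log(B+2)$, and $\log(C+2)$. In particular, it is polynomial in the binary length of the data.

The overtime and days-off models of [3, Section 10] have circular 1's in rows, so the theorem covers both.

## 7. Cuts Will Do

If only polynomial time is wanted, the Flow Subroutine can be avoided too. Solving (3.1) by minimum cuts is a known approach [1, 10], and the analysis below is the usual geometric improvement argument [2, Chapter 3].

We use two polynomial routines. The Bellman-Ford algorithm finds an integer solution of the constraints of (3.1), or shows that there is none [2]. One minimum cut finds a node set $S$ of least weight $w(S)$, subject to any list of implications "$p\in S\Rightarrow q\in S$" [12].

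**Lemma 7.1:** The problem (3.1) built in Lemma 3.1 is solved by one Bellman-Ford computation and $O(n\log(k+2)\log(kC+2))$ minimum cuts.

**Proof:** Find a feasible $y$, or stop if there is none. Write $1_S$ for the indicator vector of $S$. For $\delta>0$, the vector $y+\delta1_S$ satisfies the constraints exactly when $p\in S\Rightarrow q\in S$ for every arc $(p,q)$ with slack less than $\delta$. In each round, find the best such $S$ for each $\delta=1,2,4,\dots$ up to $k$, and make the best of these moves. Stop when none lowers the cost.

Let $y^*$ be optimal, and suppose that the gap $\gamma=wy-wy^*$ is positive. Let $t_0<\dots<t_r$ be the distinct entries of $y^*-y$, so that $r<n$. Put $\delta_l=t_l-t_{l-1}$ and $S_l=\{v: y^*_v-y_v\ge t_l\}$. Then

$$y^*=y+t_0\mathbf 1+\sum_{l=1}^r\delta_l1_{S_l}.$$

Every feasible vector has $0\le y_v-y_u\le k$ for $0\le u<v<n$, so each $\delta_l\le k$. The sets $S_l$ are nested, so no two terms of the sum move a difference $y_q-y_p$ in opposite directions. Hence, for integer $0\le\delta\le\delta_l$, each difference at $y+\delta1_{S_l}$ lies between its values at $y$ and $y^*$, and this vector is feasible.

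Since $\sum_v w_v=0$, we have $\gamma=-\sum_l\delta_l\,w(S_l)$, and some term contributes at least $\gamma/n$. Rounding its $\delta_l$ down to a power of two gives a move that gains at least $\gamma/(2n)$. Thus each round multiplies the gap by at most $1-1/(2n)$. The gap is an integer and starts at no more than $kC$, so it vanishes within $O(n\log(kC+2))$ rounds. Q.E.D.
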